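# The Exact Cost of Distribution-Free Sign Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Hoff proposed two ways of choosing a significance threshold when the signs of many normal means are to be inferred. Loose control is valid for all means but conservative. Tight control approaches the power of an oracle, but needs a correct parametric model for the means. We give a procedure that infers every sign inferred by loose control, controls the sign error rate for every number $m$ of experiments and every mean vector, and approaches the oracle without a model. Its loss of power is $(C+o(1))/\log m$, with $C$ explicit. No choice of threshold that is valid for all distributions of the means, even in a weak marginal sense, has a smaller constant at any one of the distributions we consider. Against an oracle with an asymmetric acceptance region, the smallest possible loss is of order $1/\sqrt{\log m}$, and we find that constant as well.

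## 1 Introduction

Suppose that $m$ experiments yield independent observations
$$Y_i\mid\theta_i\sim N(\theta_i,1),\qquad i=1,\dots,m. \tag{1}$$
The goal is to report the signs of as many $\theta_i$ as possible, while keeping the proportion of wrong signs below a level $\alpha\in(0,1/2)$. The expectation of this proportion is the sign error rate (SER), also called the pure directional false discovery rate.

Benjamini and Yekutieli (2005) proved that the Benjamini–Hochberg (BH) procedure at level $\alpha$ controls the SER. The level can be doubled, which gives Procedure 6 of Guo and Romano (2015) and the loose control (LC) procedure of Yu and Hoff (2018). Yu and Hoff also studied the tight control oracle (TCO), which knows the distribution $G$ of the $\theta_i$ and uses the best threshold for it. They showed that a plug-in threshold converges to the oracle's if $G$ lies in a known parametric family. That result gives neither a rate nor protection against a wrong model.

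Later work has advanced on both sides. Leung and Tran (2022) proved finite-sample directional control for Storey's procedure and for a data-masking procedure. Neither is guaranteed to keep the discoveries of LC or to reach the oracle. Solari and Goeman (2017) and Goeman (2026) improved BH uniformly for the ordinary false discovery rate, by exploiting the proportion of true nulls. On the empirical Bayes side, Stephens (2017) estimated local false sign rates under unimodality, and Ignatiadis and Wager (2022) obtained confidence intervals for them by optimizing over a confidence set for $G$. We use that device. Logarithmic rates are familiar in Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991), and Butucea and Tsybakov (2008) found sharp minimax constants for estimating a density in a smoothness class. Our question concerns the power of sign inference at each individual $G$, when validity is required for all $G$.

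Section 2 constructs a uniform improvement of LC, finds its exact loss relative to TCO, and shows that this loss cannot be reduced. Section 3 evaluates the constant in examples. Section 4 treats asymmetric acceptance regions and arbitrary competing procedures, and Section 5 discusses limitations. The proofs are in the Appendix. They adapt the one-sided approximations of Beurling and Selberg (Vaaler, 1985; Holt and Vaaler, 1996; Littmann, 2006) and the use of Gauss quadrature to build nearly indistinguishable mixtures (Wu and Yang, 2020).

## 2 Sign Error Rate Control Procedures

### 2.1 Error Rates and Honest Procedures

A procedure reports $S_i\in\{-1,0,1\}$ for each $i$. Let
$$R=\#\{i:S_i\neq0\},\qquad E=\#\{i:S_i\theta_i<0\},\qquad \mathrm{SEP}=E/(R\vee1),\qquad \mathrm{SER}=\mathbb E_{\boldsymbol\theta}[\mathrm{SEP}].$$
Power is assessed under the model
$$\theta_1,\dots,\theta_m\sim\text{i.i.d. }G,\qquad G(\{0\})=0. \tag{2}$$
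As in Yu and Hoff (2018), the marginal sign error rate is $\mathrm{MSER}=\mathbb E_G[E]/\mathbb E_G[R]$, and the power, or marginal sign discovery rate, is $\mathrm{MSDR}=\mathbb E_G[R]/m$. We write $\Phi,\phi$ for the standard normal distribution function and density, and $F_G,f_G$ for those of $Y_1$.

The oracle is defined through the MSER. However, this rate cannot be controlled for all $G$ at a fixed $m$.

**Proposition 2.1.** *Fix $m$ and a procedure that infers a sign with positive probability. If $G$ is uniform on $(-t,t)$, then $\mathrm{MSER}\to1/2$ as $t\to0$.*

In particular, for $m\geq 3$ the finite-sample MSER bound in Proposition 2.3 of the arXiv version of Yu and Hoff (2018) does not hold as stated. Their bound on the SER of LC is unaffected. We therefore call a sequence of procedures **honest** if
$$\sup_{G'}\mathbb E_{G'}[E-\alpha R]\le o(m/\log m), \tag{3}$$
where the supremum is over absolutely continuous distributions. This is MSER control with an allowance of $o(m/\log m)$ additional errors.

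### 2.2 Certified Control Procedure

For $-\infty\le a\le b\le\infty$, the rule $(a,b)$ sets $S_i=-1$ if $Y_i<a$, $S_i=1$ if $Y_i>b$, and $S_i=0$ otherwise. Let $R(a,b)$ and $E(a,b)$ be its numbers of discoveries and errors. Per experiment, their expectations are
$$D_G(a,b)=F_G(a)+1-F_G(b),\qquad L_G(a,b)=\int_{\theta>0}\Phi(a-\theta)\,dG+\int_{\theta<0}\Phi(\theta-b)\,dG .$$
Put $z_k=\Phi^{-1}(1-\alpha k/m)$. LC uses the rule $(-z_k,z_k)$ for the largest $k\in\{0,\dots,m\}$ with $R(-z_k,z_k)\ge k$. This $k$ is its number of discoveries, $R_{LC}$.

LC in effect bounds $L_G(-z,z)$ by $\Phi(-z)$, the worst case over all $G$. We take the worst case over only those $G$ that fit the data. Set
$$\delta=\frac{\alpha^2}{4m^2},\qquad \epsilon=\sqrt{\frac{\log(4m/\delta)}{m}},\qquad \gamma=2\epsilon+\sqrt{\alpha\epsilon}.$$
Let $\hat F$ be the empirical distribution function of the $Y_i$, and let $K$ be the Kullback–Leibler divergence between Bernoulli distributions. The confidence band of Berk and Jones (1979) and Owen (1995) gives the set
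$$\mathcal C=\{G':G'(\{0\})=0,\ K(\hat F(y),F_{G'}(y))\le\epsilon^2\text{ for all }y\}.$$
Let $U(a,b)=\sup_{G'\in\mathcal C}L_{G'}(a,b)$, with $U=1$ if $\mathcal C$ is empty. A rule with $a,b\in m^{-1}\mathbb Z\cap[-m,m]$ is **certified** if
$$U(a,b)+2\epsilon\le\alpha R(a,b)/m .$$
The certified control (CC) procedure is as follows.

1. Compute $\hat\Gamma=\sup_{z\ge0}\{\alpha R(-z,z)/m-\Phi(-z)\}$.
2. If $\hat\Gamma\ge\gamma$ and some certified rule $(-z,z)$ makes more than $R_{LC}$ discoveries, use a certified rule of this form with the most discoveries.
3. Otherwise use LC.

**Theorem 2.2.** *For every $m$ and every $\alpha\in(0,1/2)$, the following hold.*

*(a) On every data set, CC infers each sign that LC infers.*

*(b) CC has $\mathrm{SER}\le\alpha$ for every $\boldsymbol\theta\in\mathbb R^m$.*

*(c) CC has $\mathbb E_{\boldsymbol\theta}[E-\alpha R]\le2m\epsilon$ for every $\boldsymbol\theta$, so it is honest. For each fixed $G$ in (2), its MSER is at most $\alpha$ for all large $m$.*

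The SER of LC tends to $\alpha$ as nonzero means tend to zero, so no fixed part of the level is available to pay for a failure of $\mathcal C$. The proof of (b) shows that the cost of such a failure vanishes linearly at $\boldsymbol\theta=\boldsymbol 0$, by symmetry, and is covered by the slack of LC.

### 2.3 Comparison with the Oracle Procedure

The function $z\mapsto\Pr(\theta_1Y_1<0\mid |Y_1|=z)$ decreases strictly from $1/2$ to $0$. Hence, if $\alpha<\int\Phi(-|\theta|)\,dG$, there is a unique $z_o>0$ for which the rule $(-z_o,z_o)$ has MSER $\alpha$. This rule is TCO. Its power, and its local error rate at the threshold, are
$$D_o=D_G(-z_o,z_o),\qquad \ell=\Pr(\theta_1Y_1<0\mid|Y_1|=z_o)>\alpha .$$

We say that a distribution $G$ with density $g$ has **tail scale** $\tau\in[0,\infty]$ if
$$\int e^{\theta^2/2\sigma^2}dG<\infty\ \text{ for all }\sigma>\tau,\qquad \inf_\theta g(\theta)e^{\theta^2/2\sigma^2}>0\ \text{ for all }0<\sigma<\tau .$$
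A normal distribution with standard deviation $\tau$ has tail scale $\tau$. Laplace and Student distributions have $\tau=\infty$, and compactly supported distributions have $\tau=0$. Define
$$c(\tau)=\frac{\tau^2\sqrt{1+2\tau^2}}{1+\tau^2}\,\operatorname{artanh}\frac1{\sqrt{1+2\tau^2}},$$
extended continuously by $c(0)=0$ and $c(\infty)=1$.

**Theorem 2.3.** *Let $G$ have tail scale $\tau$ and a density $g$ that is continuous and positive at $0$, and let $\alpha<\int\Phi(-|\theta|)\,dG$. Then CC satisfies*
$$\lim_{m\to\infty}(\log m)\,(D_o-\mathrm{MSDR})=\frac{2\pi^2}{3}\cdot\frac{c(\tau)\,g(0)\,\phi(z_o)}{\ell-\alpha}. \tag{4}$$
*For every honest procedure that uses a rule $(-z,z)$, with $z$ chosen from the data in any way, the corresponding lower limit is at least the right side of (4). If $G$ is symmetric, this lower bound holds for all honest procedures.*

CC does not use $g(0)$ or $\tau$, whereas a competitor may be designed for the particular $G$. The theorem also limits the model-based approach. A data-driven threshold that loses only $o(1/\log m)$ in power at a single such $G$ with $\tau>0$ cannot be honest.

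## 3 Examples

The asymmetric Laplace distributions in the simulations of Yu and Hoff (2018), with or without their uniform slab, have $\tau=\infty$. For these, (4) holds with $c(\tau)=1$. Lighter tails reduce the factor: $c(2)\approx0.83$, $c(1)\approx0.57$ and $c(1/2)\approx0.28$.

For $G=N(0,\tau^2)$, the symmetric rule with power $r$ has local error rate $\Phi(\tau\Phi^{-1}(r/2))$ at its threshold. When $\tau=1$ this gives $\ell=2\alpha$, $D_o=4\alpha$ and $z_o=\sqrt2\,\Phi^{-1}(1-2\alpha)$. At $\alpha=0.1$, the best power of an honest procedure is therefore $0.4-(C+o(1))/\log m$ with $C\approx2.94$.

## 4 MSDR Optimization with Asymmetric Acceptance Regions

Yu and Hoff (2018) suggested optimizing both endpoints of the acceptance region, and remarked that the resulting procedure is less stable. We now determine how much harder this problem is.

Let $\Pi(y)=\Pr(\theta_1<0\mid Y_1=y)$. If $G$ has mass on both sides of zero, $\Pi$ decreases strictly from $1$ to $0$. Suppose that
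$$\alpha<\mathbb E_G[\min\{\Pi(Y_1),1-\Pi(Y_1)\}]. \tag{5}$$
The most powerful rule with MSER $\alpha$ thresholds the local error rate, as in Sun and Cai (2007). It is the rule $(a_o,b_o)$ with $1-\Pi(a_o)=\Pi(b_o)=\ell$, where $\ell\in(\alpha,1/2)$ is chosen to give MSER $\alpha$. In this section $\ell$ denotes this value, and $D_o=D_G(a_o,b_o)$.

The asymmetric certified control (ACC) procedure is CC with step 2 ranging over all certified rules $(a,b)$. Ties are broken uniformly at random.

**Theorem 4.1.** *ACC always infers at least as many signs as LC, and satisfies (b) and (c) of Theorem 2.2. Let $G$ have tail scale $\tau$ and a density $g$ that is continuous and positive at $0$, and assume (5). If $a_o\ne-b_o$, then ACC satisfies*
$$\lim_{m\to\infty}\sqrt{\log m}\,(D_o-\mathrm{MSDR})=\pi\sqrt{c(\tau)}\;\frac{g(0)\,|\Phi(a_o)-\Phi(-b_o)|}{\ell-\alpha}. \tag{6}$$
*If $a_o=-b_o$, it satisfies (4) with $z_o=b_o$. In both cases, the corresponding lower limit for any honest procedure, possibly randomized, is at least as large.*

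The two rates reflect the shape of the error probability of a rule, as a function of $\theta$. At zero it has a corner if $a=-b$ and a jump otherwise. The data cannot distinguish $G$ from a distribution that is nearly discrete around zero, with spacing $h$ slightly below $2\pi\sqrt{c(\tau)/\log m}$. Such a discretization changes the integral of a corner by order $h^2$, and that of a jump by order $h$.

One may prefer to require SER control in place of (3). A procedure can then sometimes beat the oracle by randomizing between rules (Heller and Rosset, 2021; Nie and Wu, 2023). Under a tangency condition that rules this out, our procedures remain optimal.

**Proposition 4.2.** *In the setting of Theorem 2.3 or Theorem 4.1, suppose that $\ell>2\alpha$ and that*
$$L_G/D_G>\alpha+(\ell-\alpha)(D_G/D_o-1) \tag{7}$$
*for every rule with $D_G>0$ in the relevant family, symmetric or general, other than the oracle rule. Then the lower bound for that family also holds with honesty replaced by the requirement that $\mathrm{SER}\le\alpha$ for all $\boldsymbol\theta$.*

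These conditions hold if the smallest MSER at power $r$ is strictly convex in $r\in[0,1]$. For $G=N(0,\tau^2)$ that function is $\int_0^1\Phi(\tau\Phi^{-1}(rt/2))\,dt$, which is strictly convex for every $\tau>1$.

## 5 Discussion

The guarantee of loose control and the limiting power of tight control can be obtained together, without giving up any discovery of loose control. What a correct parametric model can add is speed of convergence. Equations (4) and (6) give the exact loss that remains without one.

These expansions are asymptotic in $\log m$, and should not be used as approximations for moderate $m$. We have not tuned $\epsilon$ or $\gamma$, and we report no simulations. Step 2 requires $\gamma\le\alpha$, so at $\alpha=0.1$ our procedures coincide with LC for $m\le60{,}000$. A version that improves on LC at smaller sizes would be useful.

## Appendix

**Proof of Proposition 2.1.** As $t\to0$, the joint law of $(\operatorname{sign}\boldsymbol\theta,\boldsymbol Y)$ converges in total variation to that of uniform random signs and an independent $N(\boldsymbol0,\boldsymbol I)$ vector. Under the limit, $\mathbb E[E]=\mathbb E[R]/2>0$. ∎

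For fixed $\boldsymbol\theta$ with no zero coordinate, let $G_{\boldsymbol\theta}$ be the empirical distribution of its coordinates.

**Lemma A.1.** *Let $\Omega$ be the event that $G_{\boldsymbol\theta}\in\mathcal C$ and $E(a,b)/m\le L_{G_{\boldsymbol\theta}}(a,b)+\epsilon$ for all $(a,b)$. Then $\Pr_{\boldsymbol\theta}(\Omega)\ge1-\delta$. Under (2), $\Pr_G(G\in\mathcal C)\ge1-\delta$. Every $G'\in\mathcal C$ satisfies $|R(a,b)/m-D_{G'}(a,b)|\le2\epsilon$ for all $(a,b)$.*

*Proof.* Consider $n$ independent variables with empirical distribution function $\hat F_n$ and continuous, strictly increasing average distribution function $\bar F$. For $1\le k\le n$, choose $y_k$ with $\bar F(y_k)<k/n$ and $nK(k/n,\bar F(y_k))=t$.

If $\hat F_n(y)=k/n>\bar F(y)$ and $nK(k/n,\bar F(y))>t$, then $y<y_k$, so $\hat F_n(y_k)\ge k/n$. The last event has probability at most $e^{-t}$ by Hoeffding (1963, Theorem 1). Treating lower deviations in the same way gives
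$$\Pr\Big(\sup_y nK(\hat F_n(y),\bar F(y))>t\Big)\le2ne^{-t}.$$

Apply this with $t=m\epsilon^2$ to the full sample, to the $m_+$ observations with $\theta_i>0$, and to the $m_-$ observations with $\theta_i<0$. The total failure probability is at most $4me^{-t}=\delta$. By Pinsker's inequality, $E(a,b)$ then exceeds its mean by at most $\sqrt{tm_+/2}+\sqrt{tm_-/2}\le m\epsilon$. The second claim is the i.i.d. case, and the third is Pinsker's inequality again. ∎

**Proof of Theorem 2.2 and of the first sentence of Theorem 4.1.** The comparisons with LC hold by construction, since symmetric rules are nested. For (b) and (c) we may assume that no $\theta_i$ is zero. Indeed, moving zero coordinates slightly can only increase $E$ on a given data set, and changes the law of $\boldsymbol Y$ arbitrarily little.

Put $s=m^{-1}\sum_i\{1-2\Phi(-|\theta_i|)\}$. Log-concavity of $\Phi$ gives $\Phi(-z-x)\le2\Phi(-z)\Phi(-x)$ for $z,x\ge0$. Let $R^{(i)}$ be the value of $R_{LC}$ when $|Y_i|$ is replaced by $\infty$. LC selects $i$ exactly when $|Y_i|>z_{R^{(i)}}$, and then $R_{LC}=R^{(i)}$. Hence
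$$\mathrm{SER}_{LC}=\sum_i\mathbb E\,\frac{\Phi(-z_{R^{(i)}}-|\theta_i|)}{R^{(i)}}\le\alpha(1-s). \tag{8}$$
The same inequality for $\Phi$ shows that on $\Omega$,
$$E_{LC}\le\alpha(1-s)R_{LC}+m\epsilon. \tag{9}$$
Also on $\Omega$, every certified rule has $E\le\alpha R-m\epsilon$, and so $\mathrm{SEP}\le\alpha-\epsilon$. Since $\delta\le\epsilon$, these two facts prove the bound in (c).

Define $\Gamma(G')=\sup_{z\ge0}\{\alpha D_{G'}(-z,z)-\Phi(-z)\}$. By Lemma A.1, $|\hat\Gamma-\Gamma(G')|\le\epsilon$ whenever $G'\in\mathcal C$. The total variation distance between $N(\theta_i,1)$ and $N(0,1)$ is $1-2\Phi(-|\theta_i|/2)$. Thus $D_{G_{\boldsymbol\theta}}(-z,z)\le2\Phi(-z)+s$, and
$$\Gamma(G_{\boldsymbol\theta})\le\alpha s. \tag{10}$$

*Case 1: $\Gamma(G_{\boldsymbol\theta})\ge\gamma-\epsilon$.* If $\Phi(-z)\le\alpha R(-z,z)/m$, then $R_{LC}\ge R(-z,z)$. So on $\Omega$ we have $\alpha R_{LC}/m\ge\hat\Gamma\ge\sqrt{\alpha\epsilon}$. By (9) and (10),
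$$\mathrm{SEP}_{LC}\le\alpha-\alpha s+\sqrt{\alpha\epsilon}\le\alpha-\epsilon .$$
Whichever rule is used, $\mathrm{SEP}\le\alpha-\epsilon$ on $\Omega$. Therefore $\mathrm{SER}\le\alpha-\epsilon+\delta\le\alpha$.

*Case 2: $\Gamma(G_{\boldsymbol\theta})<\gamma-\epsilon$.* The event $A=\{\hat\Gamma\ge\gamma\}$ is disjoint from $\Omega$, so it has probability at most $\delta$. Outside $A$ the procedure is LC. If $\alpha s\ge\delta$, then (8) gives $\mathrm{SER}\le\alpha$.

Suppose instead that $\alpha s<\delta$. Each term $1-2\Phi(-|\theta_i|)$ is at most $ms<1/2$. Hence $|\theta_i|<1$, and by concavity the term is at least $|\theta_i|/2$. It follows that $\|\boldsymbol\theta\|_2\le2ms$. By (10), $t\boldsymbol\theta$ is in Case 2 for all $0<t\le1$, so $\Pr_{t\boldsymbol\theta}(A)\le\delta$.

Let $V(\boldsymbol y)$ be $\mathrm{SEP}-\mathrm{SEP}_{LC}$ at the data $\boldsymbol y$, averaged over tie-breaking, with errors judged against the signs of $\boldsymbol\theta$. Then $|V|\le\boldsymbol 1_A$. On $A$ both procedures infer at least one sign. Replacing $\boldsymbol y$ by $-\boldsymbol y$ preserves $A$ and reverses all inferred signs, so it replaces each SEP by $1-\mathrm{SEP}$. Thus $V$ is odd and $\mathbb E_{\boldsymbol0}V=0$. By the Cauchy–Schwarz inequality,
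$$\mathbb E_{\boldsymbol\theta}V=\int_0^1\mathbb E_{t\boldsymbol\theta}\big[V\,\boldsymbol\theta^\top(\boldsymbol Y-t\boldsymbol\theta)\big]dt\le\sqrt\delta\,\|\boldsymbol\theta\|_2\le\alpha s .$$
Adding (8) proves (b).

Finally, fix $G$. Since $D_G(-z,z)/\Phi(-z)\to\infty$ as $z\to\infty$, we have $\Gamma(G)>0$. So for large $m$,
$$G\in\mathcal C\ \text{ implies }\ \hat\Gamma\ge\gamma. \tag{11}$$
Thus $A\cap\Omega$ has probability at least $1-2\delta$. On this event Case 1 applies, and $E-\alpha R\le-\epsilon$. Hence $\mathbb E_G[E-\alpha R]\le-\epsilon(1-2\delta)+2m\delta<0$. ∎

### Notation for the power calculations

For a rule $(a,b)$, put $\psi_+(\theta)=\Phi(a-\theta)$ and $\psi_-(\theta)=\Phi(\theta-b)$. Let $\psi=\psi_\pm$ on $\pm\theta>0$, so that $L_G=\int\psi\,dG$. The function $d=(\psi_+-\psi_-)/2$ is nonincreasing. Write
$$d_0=d(0)=\frac{\Phi(a)-\Phi(-b)}2,\qquad d_1=-d'(0)=\frac{\phi(a)+\phi(b)}2,\qquad \Delta_h(a,b)=g(0)\Big(|d_0|h+\frac{d_1h^2}6\Big).$$

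Fix $\sigma\in(0,\infty]$ and $\beta>0$. If $\sigma=\infty$, set $p=\kappa=0$ and $h=2\pi/\sqrt{\beta\log m}$. If $\sigma<\infty$, set
$$p=\sigma^{-2},\qquad\kappa=(1+2\sigma^2)^{-1/2},\qquad q=\kappa(1+p),\qquad\omega=\operatorname{artanh}\kappa .$$
In that case let $N$ be an odd integer nearest to $\beta\log m/(4\omega)$, and let $h=\pi/\sqrt{qN}$. Direct calculation gives
$$p-q\kappa=\kappa^2,\quad \frac q\kappa-p=1,\quad\frac pq=\tanh2\omega,\quad\frac{q^2}p-p<\frac12,\quad\frac{2\kappa^2}{1+\kappa^2}=\frac1{1+\sigma^2}, \tag{12}$$
and $c(\sigma)=\omega/q$. In both cases,
$$h^2\sim\frac{4\pi^2c(\sigma)}{\beta\log m}. \tag{13}$$
Below, $\zeta=x+iv$ is a complex variable. The positive constants $C$ and $\eta$ do not depend on $m$ and may change from line to line.

Let $P_N$ be the Hermite polynomial of degree $N$, orthonormal for $\phi$. We use the following classical facts (see Szegő, 1975, and Olver et al., 2010, Chapter 18).

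* **(H1)** For $0<t<1$, $|P_N(x+iv)|^2\le C_t\exp\{2N\operatorname{artanh}t+(1-t)(x^2+v^2/t)/2\}$. This bounds one term of Mehler's series $\sum_nr^n|P_n(\zeta)|^2$ by its sum, with $r=(1-t)/(1+t)$.
* **(H2)** The function $u(x)=P_N(x)e^{-x^2/4}$ is bounded on $\mathbb R$ uniformly in $N$, and $u''+(N+\frac12-\frac{x^2}4)u=0$. For odd $N$, $u(0)=0$ and $u'(0)^2\sim\sqrt{2N/\pi}$.
* **(H3)** The zeros of $P_N$ are real, simple, symmetric and at most $\sqrt{4N+2}$ in modulus. After division by $\sqrt N$, their distribution converges to the semicircle law on $[-2,2]$. Quadrature at the zeros with weights $1/(P_N')^2$ integrates polynomials of degree less than $2N$ exactly against $\phi$.

Rescaling the differential equation in (H2) shows that, locally uniformly in $\mathbb C$,
$$\frac{\sqrt N\,P_N(\pi\zeta/\sqrt N)}{P_N'(0)}\to\sin\pi\zeta. \tag{14}$$
Let $x_j$ be the ordered zeros of $P_N(\sqrt q\,\cdot)$, with $x_0=0$. By Hurwitz's theorem, $x_j/h\to j$ for each fixed $j$. If $\sigma=\infty$, put $x_j=jh$.

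If $M$ is entire and $|M(x+iv)|e^{-(1-\eta)v^2/2}$ is bounded, the mean value property on circles gives
$$\int Q_M(y)\phi(y-\theta)\,dy=M(\theta),\qquad\text{where }Q_M(y)=\int M(y+iv)\phi(v)\,dv. \tag{15}$$

Finally, fix a real even Schwartz function $k$ whose Fourier transform $\hat k(t)=\int k(x)e^{-itx}dx$ equals $1$ near $0$ and vanishes outside $[-1,1]$. Its moments of positive order vanish, and $|k(x+iv)|\le Ce^{|v|}(1+|x|)^{-3}$. Write $k_T(x)=Tk(Tx)$.

### An upper bound for $U$

Let $W_\infty(\zeta)=\{\sin(\pi\zeta)/(\pi\zeta)\}^2$. Define $W(\zeta)=W_\infty(\zeta/h)$ if $\sigma=\infty$, and otherwise
$$W(\zeta)=\left\{\frac{P_N(\sqrt q\,\zeta)}{\sqrt q\,\zeta\,P_N'(0)}\right\}^2e^{-(q-p)\zeta^2/2}.$$
In both cases $W(h\zeta)\to W_\infty(\zeta)$ locally uniformly.

**Lemma A.2.** *Let $\beta<1$. There are $C,\eta>0$ such that, for large $m$ and all real $\theta,x,v$,*
$$0\le W(\theta)\le\frac{Ce^{p\theta^2/2}}{1+(\theta^2\wedge1)/h^2}, \tag{16}$$
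$$|W(x+iv)|\le\frac{Ce^{(1-\eta)v^2/2}}{1+x^2}\min\big\{m^{1/2-\eta}e^{\kappa^2x^2/2},\ m^{1-\eta}\big\}. \tag{17}$$

*Proof.* Let $\sigma=\infty$. Then (16) is clear, and $|W(x+iv)|\le Ce^{2\pi|v|/h}/(1+x^2)$. The inequality
$$\frac{2\pi|v|}h\le\frac{(1-\eta)v^2}2+\frac{\beta\log m}{2(1-\eta)}$$
gives (17) for small $\eta$.

Let $\sigma<\infty$. With $t=\sqrt q\,\theta$, we have $W(\theta)=e^{p\theta^2/2}\{u(t)/(tu'(0))\}^2$. The function $u'(t)^2+(N+\frac12-\frac{t^2}4)u(t)^2$ has derivative $-tu(t)^2/2$, so it is at most $u'(0)^2$. For $t^2\le2N$ this yields
$$\{u(t)/(tu'(0))\}^2\le\min\{1,2/(Nt^2)\}.$$
For $t^2>2N$, (H2) bounds the left side by $CN^{-3/2}$. This proves (16).

For $|\zeta|\ge1$ and fixed $t\in(0,1)$, (H1) gives
$$|W(\zeta)|\le\frac C{1+x^2}\exp\Big\{2N\operatorname{artanh}t+\frac{(p-qt)x^2}2+\frac{(q/t-p)v^2}2\Big\}.$$
Now use (12) and $2N\omega=(\beta/2)\log m+O(1)$. Taking $t$ slightly above $\kappa$ gives the first bound in (17), and taking $t=p/q$ gives the second. The maximum principle covers $|\zeta|<1$. ∎

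**Lemma A.3.** *Let $G$ have tail scale $\tau$ and a density continuous and positive at $0$. Let $\beta<1$, and let $\sigma>\tau$ or $\sigma=\infty$. On the event $G\in\mathcal C$,*
$$U(a,b)\le L_G(a,b)+(1+o(1))\Delta_h(a,b),$$
*where the $o(1)$ term is deterministic and uniform over bounded sets of $(a,b)$.*

*Proof.* We majorize $\psi$ by an entire function whose integral is nearly constant over $\mathcal C$.

*Step 1: an entire approximation to the sign function.* This is a probabilistic form of the construction of Holt and Vaaler (1996). For $\sigma<\infty$,
$$1/W(\zeta)=e^{(q-p)\zeta^2/2}\prod_{j>0}(1-\zeta^2/x_j^2)^{-2},\qquad q>p.$$
Thus $1/W(\zeta)=\mathbb Ee^{\zeta X}$ for $|x|<x_1$, where $X$ is a sum of independent centered normal and Laplace variables. For $\sigma=\infty$ the same holds with $hX$ a sum of two independent standard logistic variables.

Put $J(\zeta)=\mathbb Ee^{-\zeta|X|}$. It is analytic for $x>-x_1$, and $|J|\le1$ for $x\ge0$. Since $X$ is symmetric, $J(\zeta)+J(-\zeta)=2/W(\zeta)$ for $|x|<x_1$. The formulas
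$$H(\zeta)=1-W(\zeta)J(\zeta)\quad(x>-x_1),\qquad H(\zeta)=-1+W(\zeta)J(-\zeta)\quad(x<x_1)$$
therefore define a single entire function.

The characteristic function of the Cauchy law gives, for $x>0$,
$$J(x)=\frac1\pi\int\frac{x}{x^2+v^2}\,\frac{dv}{W(iv)}.$$
Since $W(iv)\ge(1+v^2/x_1^2)^2$, we have $xJ(x)\le Ch$. Moreover $J(hx)\to J_\infty(x)$, where $J_\infty$ is the same integral with $W_\infty$ in place of $W$. Using $\int\sin^2(\pi x)/(x^2+v^2)\,dx=\pi(1-e^{-2\pi|v|})/(2|v|)$, we obtain
$$\int|x|W_\infty(x)J_\infty(|x|)\,dx=\int\frac{2|v|}{e^{2\pi|v|}-1}\,dv=\frac16 . \tag{18}$$

*Step 2: a majorant.* Let $M_0=\psi_+(1+H)/2+\psi_-(1-H)/2+|d_0|W$. Because $d$ is nonincreasing, for real $\theta\ne0$,
$$M_0(\theta)-\psi(\theta)=W(\theta)\big\{|d_0|-d_0\operatorname{sign}(\theta)J(|\theta|)\big\}+W(\theta)\,|d(\theta)-d_0|\,J(|\theta|)\ \ge0 .$$
We integrate the two terms against $G$. Note that $|d(\theta)-d_0|=|\theta|\{d_1+O(|\theta|\wedge1)\}$ and $\int e^{p\theta^2/2}dG<\infty$.

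Take a neighborhood of $0$ on which $g$ is bounded. Outside it, (16) and $xJ(x)\le Ch$ bound the two integrals by $O(|d_0|h^2)$ and $O(h^3)$. Inside it, substitute $\theta=hx$ and apply dominated convergence with the bound $C/(1+x^2)$. The part containing $\operatorname{sign}(\theta)$ has an odd limit, and $\int W_\infty=1$. With (18), this gives
$$\int(M_0-\psi)\,dG=(1+o(1))\Delta_h(a,b),\qquad\int W\,dG=O(h). \tag{19}$$

*Step 3: controlling growth.* Let $T=h^{-1/2}$ and $\tilde\psi_\pm=\psi_\pm*k_T$. Every derivative of $\Phi$ is bounded, so Taylor's formula gives $\sup_{\mathbb R}|\tilde\psi_\pm-\psi_\pm|\le h^3$ for large $m$. Define
$$M=\tilde\psi_+(1+H)/2+\tilde\psi_-(1-H)/2+(|d_0|+h^3)W .$$
On the real line $|H|\le1+W$. Hence, away from zero,
$$\psi\le M+h^3\le M_0+2h^3(1+W). \tag{20}$$

The bound on $k$ gives $|\tilde\psi_\pm(\zeta)|\le Ce^{T|v|}$. Splitting the convolution integral at $x/2$ improves this to $Ce^{T|v|}/(1+x^2)$ when $\pm x\ge0$. By the formulas for $H$,
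$$|M(\zeta)|\le Ce^{T|v|}\big\{(1+x^2)^{-1}+|W(\zeta)|\big\}.$$
Since $T^2=o(\log m)$, the function $M$ also satisfies (17), with a smaller $\eta$.

*Step 4: deconvolution.* By Cauchy's theorem, the function in (15) can be written, for any real $x$, as
$$Q_M(y)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}\zeta=x}M(\zeta)e^{(\zeta-y)^2/2}\,d\zeta .$$
Differentiate in $y$ with $x$ fixed. Then choose $x=y/(1+\kappa^2)$ for the first bound in (17), and $x=y$ for the second. This gives
$$|Q_M'(y)|\le\frac C{1+y^2}\min\Big\{m^{1/2-\eta}(1+\kappa^2|y|)\exp\frac{\kappa^2y^2}{2(1+\kappa^2)},\ m^{1-\eta}\Big\}. \tag{21}$$

Suppose $G,G'\in\mathcal C$. Since $K$ dominates the squared Hellinger distance, $|\sqrt{F_{G'}}-\sqrt{F_G}|\le2\epsilon$, and the same holds for the upper tails. Writing $F_*=F_G\wedge(1-F_G)$, we get
$$|F_{G'}-F_G|\le4\epsilon\sqrt{F_*}+4\epsilon^2 .$$
If $\sigma<\infty$, pick $\sigma'\in(\tau,\sigma)$. Chernoff's bound gives $F_*(y)\le C\exp\{-y^2/(2+2\sigma'^2)\}$. By the last identity in (12) and the first bound in (21), $\int|Q_M'|\sqrt{F_*}\le Cm^{1/2-\eta}$. If $\sigma=\infty$, this holds because $\kappa=0$. Now (15) and integration by parts yield
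$$\Big|\int M\,d(G'-G)\Big|\le\int|Q_M'|\,|F_{G'}-F_G|\le C(\epsilon m^{1/2-\eta}+\epsilon^2m^{1-\eta})=o(h^3).$$
Combining this with (19) and (20) proves the lemma, since $d_1$ is bounded below on bounded sets of $(a,b)$. ∎

### A least favorable distribution

**Lemma A.4.** *Let $G$ have tail scale $\tau>0$ and a density continuous and positive at $0$. Fix $0<\sigma<\tau$, $\beta>1$, $0<g_0<g(0)$ and $\iota\in\{-1,0,1\}$. There are absolutely continuous distributions $G_m$ such that the laws of $\boldsymbol Y$ under $G_m$ and $G$ are at total variation distance $O(m^{-\eta})$ for some $\eta>0$. Moreover, uniformly over all rules,*
$$D_{G_m}=D_G+o(m^{-1/2}),\qquad L_{G_m}=L_G+\iota\,d_0\,\mu_0+g_0d_1h^2/6+o(h^2), \tag{22}$$
*where $\mu_0\sim g_0h$ does not depend on the rule.*

*Proof.* We replace part of $G$ by a quadrature. Let
$$w(\theta)=g_0\Big(\frac{\sin B\theta}{B\theta}\Big)^2e^{-p\theta^2/2}.$$
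For a large fixed $B$ we have $w\le g$. Near zero this follows from continuity, and elsewhere from $\inf g(\theta)e^{p\theta^2/2}>0$.

Let $\phi_q$ be the $N(0,1/q)$ density, $P(\zeta)=P_N(\sqrt q\,\zeta)$, and $\lambda_j=P_N'(\sqrt q\,x_j)^{-2}$. Let $\mu$ put mass $\lambda_jw(x_j)/\phi_q(x_j)$ at each $x_j$, and put $\nu=\mu-w(\theta)\,d\theta$. Then $\nu$ is symmetric and $G+\nu$ is a positive measure.

*Step 1: the effect on the data.* Let $\|\cdot\|$ be the norm of $L^2(dy/f_G(y))$. We show that
$$\|\nu*\phi\|\le e^{-2N\omega+o(N)}=m^{-\beta/2+o(1)}. \tag{23}$$
The lower bound on $g$ gives $f_G(y)\ge C^{-1}\exp\{-y^2/(2+2\sigma^2)\}$. A Gaussian integral then gives $\|\phi(\cdot-\zeta)\|\le Ce^{(\kappa^2x^2+v^2)/2}$. By (12), the entire function $A_y(\zeta)=\phi(y-\zeta)w(\zeta)/\phi_q(\zeta)$ satisfies
$$\|A_\cdot(\zeta)\|\le Ce^{2B|v|+\Lambda(\zeta)},\qquad\Lambda(\zeta)=q(1-\kappa)(x^2+v^2/\kappa)/2 . \tag{24}$$

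Consider the ellipse $\zeta=\sqrt{N/q}\,(\xi+\xi^{-1})$ with $|\xi|=e^\omega$. It meets the real axis at $\pm x_*$, where $qx_*^2=4N/(1-\kappa^2)$, and it encloses all the $x_j$ for large $m$. Substitution shows that $\Lambda(\zeta)=N(1+\operatorname{Re}\xi^{-2})$ on the ellipse.

The integral of $\log|\xi+\xi^{-1}-t|$ against the semicircle law is $\log|\xi|+\frac12\operatorname{Re}\xi^{-2}$. The leading coefficient of $P_N$ is $(N!)^{-1/2}$. So (H3) and Stirling's formula give, uniformly on the ellipse,
$$|P(\zeta)|^2=\exp\{2N\omega+\Lambda(\zeta)+o(N)\}. \tag{25}$$

The integral over the ellipse
$$I_y(t)=\frac1{2\pi i}\oint A_y(\zeta)\,\frac{P(\zeta)^2-P(t)^2}{P(\zeta)^2(\zeta-t)}\,d\zeta$$
is a polynomial in $t$ of degree less than $2N$ that agrees with $A_y$ at every $x_j$. Hence $(\mu*\phi)(y)=\sum_j\lambda_jA_y(x_j)=\int I_y\phi_q$. Cauchy's formula now gives
$$(\nu*\phi)(y)=-\int_{|t|>x_*}w(t)\phi(y-t)\,dt-\frac1{2\pi i}\oint\frac{A_y(\zeta)}{P(\zeta)^2}\int\frac{P(t)^2\phi_q(t)}{\zeta-t}\,dt\,d\zeta .$$

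By Minkowski's inequality and (12), the first term has norm at most
$$C\int_{|t|>x_*}e^{-q\kappa t^2/2}dt\le Ce^{-2N\kappa/(1-\kappa^2)}\le Ce^{-2N\omega}.$$
In the second term, $P^2\phi_q$ is a probability density that is bounded uniformly in $N$, by (H2). The inner integral is therefore at most $C(1+\log_+(1/|v|))$, even with absolute values inside. This bound has integral $O(\sqrt N)$ along the ellipse, where also $|v|=O(\sqrt N)$. Together with (24) and (25), this proves (23).

In particular, $|\nu(\mathbb R)|\le\int|\nu*\phi|=o(m^{-1/2})$, and so $\nu$ has bounded total variation.

*Step 2: the effect on a corner.* Choose a fixed $c_0\in(0,1]$ so small that $T=c_0/h$ satisfies $T^2\le\frac12\log m$ for large $m$. By (15) and Step 1,
$$\int M\,d\nu=O(m^{-1/4})\quad\text{for entire }M\text{ with }|M(x+iv)|\le Ce^{T|v|}. \tag{26}$$
Applying this to translates of $\{\sin(T\theta/2)/(T\theta/2)\}^2$ shows that every interval of length $h$ has $\mu$-mass $O(h)$. By (H2) and the derivative of (14), $\lambda_j\sim h\phi_q(0)$ for each fixed $j$. Hence $\mu(\{x_j\})\sim g_0h$. Set $\mu_0=\mu(\{0\})$.

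The function $\rho=|\cdot|-|\cdot|*k_{c_0}$ equals $-2\int_{|x|}^\infty(t-|x|)k_{c_0}(t)\,dt$, so it is continuous and rapidly decreasing. Its Fourier transform is $-2\{1-\hat k(t/c_0)\}/t^2$. The preceding paragraph and Poisson summation give
$$\frac1h\int\rho(\theta/h)\,d\nu\to g_0\Big\{\sum_{j\in\mathbb Z}\rho(j)-\int\rho\Big\}=-g_0\sum_{j\ne0}\frac2{(2\pi j)^2}=-\frac{g_0}6 .$$

The even part of $\psi$ is $\psi_e(\theta)=\{\Phi(a-|\theta|)+\Phi(-b-|\theta|)\}/2$. The function $\psi_e(\theta)+d_1|\theta|$ has a Lipschitz second derivative, uniformly in $(a,b)$. Consequently
$$\psi_e(\theta)-(\psi_e*k_T)(\theta)=-d_1h\,\rho(\theta/h)+O(h^3)$$
uniformly in $\theta$, $a$ and $b$. Applying (26) to $\psi_e*k_T$, we conclude that
$$\int\psi_e\,d\nu=g_0d_1h^2/6+o(h^2).$$

*Step 3: definition of $G_m$.* Normalize $G+\nu$ to have mass one. Spread the fractions $(1+\iota)/2$ and $(1-\iota)/2$ of its atom at zero uniformly over $(0,m^{-2})$ and $(-m^{-2},0)$, respectively. Spread every other atom over an adjacent interval of length $m^{-2}$ on the same side of zero. Call the result $G_m$.

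Away from zero, the odd part of $\psi$ integrates to zero against the symmetric measure $\nu$. At zero, $\psi(0\pm)=\psi_e(0)\pm d_0$. Normalizing changes $L$ by $o(m^{-1/2})$. Spreading changes $L$, and the law of $Y_1$ in total variation, by a further $O(m^{-2})$. With Steps 1 and 2, this proves (22).

Before spreading, (23) bounds the Hellinger distance between the two laws of $Y_1$ by $m^{-\beta/2+o(1)}$. The laws of $\boldsymbol Y$ are therefore within $m^{(1-\beta)/2+o(1)}+O(1/m)$ in total variation. ∎

### Proofs of the power results

**Proof of Theorems 2.3 and 4.1.** Let $\mathcal A$ be the compact family of symmetric rules for Theorem 2.3, and of all rules for Theorem 4.1. In the first case put $(a_o,b_o)=(-z_o,z_o)$. Write $\Delta=\Delta_h(a_o,b_o)$.

*Attainment.* Take $\sigma$ and $\beta$ as in Lemma A.3. Along the rules $(a_o-t,b_o+t)$, the derivative of $D_G$ at $t=0$ is negative, and the derivative of $L_G$ is $\ell$ times as large. As $t\downarrow0$,
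$$\alpha D_G-L_G=(\ell-\alpha+o(1))(D_o-D_G).$$
Fix $\chi>0$ and choose $t$ so that $D_o-D_G=(1+\chi)\Delta/(\ell-\alpha)$. Round both endpoints outward to the grid. This preserves $a=-b$ when it holds, and changes $D_G$ and $L_G$ by $O(1/m)$. The resulting rule has $\Delta_h(a,b)\sim\Delta$.

On the event $G\in\mathcal C$, this rule is certified for large $m$, by Lemmas A.1 and A.3 and because $\epsilon=o(\Delta)$. By (11), the procedure then makes at least as many discoveries as this rule. Since $\chi$ is arbitrary,
$$D_o-\mathrm{MSDR}\le(1+o(1))\Delta/(\ell-\alpha).$$
Use (13) and let $\beta\uparrow1$ and $\sigma\downarrow\tau$, with $\sigma=\infty$ if $\tau=\infty$. This bounds the upper limits by the right sides of (4) and (6).

*Lower bound.* Let $\tau>0$, and take $G_m$ from Lemma A.4 with $\iota=\operatorname{sign}d_0(a_o,b_o)$.

We may assume that the competitor uses a data-dependent rule in $\mathcal A$. For symmetric rules this is the hypothesis. In Theorem 4.1, replace the competitor by the procedure that selects the $R$ experiments with the smallest posterior error probabilities under $G_m$, and reports their more probable signs. This is a rule $(a,b)$, by monotonicity of the posterior probability. It has the same $R$, and under $G_m$ it does not increase $\mathbb E[E\mid\boldsymbol Y,R]$.

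With $\ell$ and $D_o$ computed under $G$, define
$$Z_{G'}=L_{G'}-\alpha D_{G'}-(\ell-\alpha)(D_{G'}-D_o).$$
Then $Z_G$ is $L_G-\ell D_G$ minus its value at the oracle rule. The oracle selects exactly those observations whose local error rate is below $\ell$. So the continuous function $Z_G$ is nonnegative on $\mathcal A$ and vanishes only at $(a_o,b_o)$.

Outside any neighborhood of that point, $Z_G$ is bounded below by a positive constant. Inside it we use (22) and the continuity of $d_0$ and $d_1$. Shrinking the neighborhood gives
$$\inf_{\mathcal A}Z_{G_m}\ge\{g_0/g(0)-o(1)\}\Delta. \tag{27}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, with $G_m$-probability $1-O(1/m)$,
$$\sup_{a,b}\Big\{\Big|\frac{E(a,b)}m-L_{G_m}(a,b)\Big|+\Big|\frac{R(a,b)}m-D_{G_m}(a,b)\Big|\Big\}\le C\sqrt{\frac{\log m}m}. \tag{28}$$
Taking expectations at the rule chosen by the competitor, we obtain
$$\frac{\mathbb E_{G_m}[E-\alpha R]}m+(\ell-\alpha)\Big(D_o-\frac{\mathbb E_{G_m}R}m\Big)\ge\{g_0/g(0)-o(1)\}\Delta .$$
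The first term is at most $o(1/\log m)$ by honesty. By Lemma A.4, $\mathbb E_{G_m}R/m=\mathrm{MSDR}+O(m^{-\eta})$. Now use (13) and let $g_0\uparrow g(0)$, $\beta\downarrow1$ and $\sigma\uparrow\tau$. This proves the lower bounds for $\tau>0$.

If $\tau=0$, the same argument with $G_m=G$ and $Z_G\ge0$ gives $D_o-\mathrm{MSDR}\ge-o(1/\log m)$, which is the claim.

CC and ACC are honest, so the lower bounds apply to them, and the limits (4) and (6) follow. If $G$ is symmetric, the two oracles coincide, so the last sentence of Theorem 2.3 follows from Theorem 4.1. ∎

**Proof of Proposition 4.2.** Use the same $G_m$ and the same reduction to rules in $\mathcal A$, which does not increase $\mathbb E_{G_m}[\mathrm{SEP}]$. Put
$$\Xi=\mathrm{SEP}-\alpha-(\ell-\alpha)\{R/(mD_o)-1\}.$$
Since $\ell>2\alpha$, there is $r_0\in(0,D_o)$ such that, on the event (28) and for large $m$, $\Xi$ exceeds a positive constant for every rule with $D_G\le r_0$.

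On the compact set where $D_G\ge r_0$, the difference between the two sides of (7) is continuous, nonnegative and zero only at the oracle rule. For $\tau>0$, the argument for (27) therefore shows that, on the event (28) and for all rules in $\mathcal A$,
$$\Xi\ge\{g_0/g(0)-o(1)\}\Delta/D_o .$$
For $\tau=0$ it gives $\Xi\ge-O(\sqrt{\log m/m})$. The variable $\Xi$ is bounded, and SER control implies $\mathbb E_{G_m}[\mathrm{SEP}]\le\alpha$. Taking expectations and passing from $G_m$ to $G$ as before completes the proof. ∎
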